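\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\NP}{\mathcal{NP}}
\newcommand{\pms}[3]{\textsc{Planar Monotone $(#1^+,\,#2^-)$-Sat-#3}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\lo}{lo}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the exact hardness threshold for planar monotone satisfiability with bounded variable appearances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the planar monotone satisfiability problem in which positive clauses have exactly $r$ distinct variables, negative clauses have exactly $s$, and each variable appears at most $d$ times, for all fixed $r\ge s\ge 2$ and $d$. The problem is $\NP$-complete if $s=2$, $d\ge3$ and $3\le r\le d+1$. For $r=s=2$ it is a special case of \textsc{2-Sat}, and in all other cases every instance is satisfiable. The new cases are those with $s=2$ and $r,d\ge3$. In particular, \textsc{Planar Monotone $(2,\,3)$-Sat} with three appearances per variable stays $\NP$-complete if every positive clause is a 3-clause and every negative clause is a 2-clause.
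\end{abstract}

\section{Introduction}

The satisfiability problem (\textsc{Sat}) is $\NP$-complete for planar formulae \cite{Lichtenstein}, and also for formulae that are both planar and monotone \cite{BergKhosravi}. Darmann, D\"ocker and Dorn \cite[Theorem 1]{DDD} showed that the planar monotone problem is $\NP$-complete even if each clause has two or three variables and each variable appears at most three times. They call this variant \textsc{Planar Monotone $(2,\,3)$-Sat-3}. Pilz \cite{Pilz} showed that it stays hard if a cycle through all variables and then all clauses can be added to the drawing. All of these monotone reductions use 2-clauses of both signs. Short clauses cannot be avoided altogether: answering a question from \cite{DDD}, Pilz \cite[Theorem 12]{Pilz} proved that a planar monotone formula with at least three distinct variables in each clause is always satisfiable. Without planarity, monotone formulae with 3-clauses only are hard even if every literal appears exactly twice \cite{Doecker}.

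Throughout, a clause is a set of literals over distinct variables, and a $k$-clause has $k$ literals. A clause is \emph{positive} if none of its literals is negated and \emph{negative} if all of them are. A formula is \emph{monotone} if each clause is positive or negative. It is \emph{planar} if its incidence graph, which joins each clause to the variables it contains, is planar. As in \cite{DDD}, the suffix -$d$ means that every variable appears in at most $d$ clauses, and the suffix -E$d$ that it appears in exactly $d$ clauses.

In this paper we settle the range between the hardness result of \cite{DDD} and the theorem of Pilz, in which only the clauses of one sign are short. Let all negative clauses be 2-clauses, let all positive clauses be $r$-clauses with $r\ge3$, and allow $d\ge 3$ appearances per variable. We show that the planar problem is $\NP$-complete for $r\le d+1$ (Theorem~\ref{thm:hard}) and that every instance is satisfiable for $r\ge d+2$ (Theorem~\ref{thm:sat}). The case $r=d=3$ of the first result strengthens \cite[Theorem 1]{DDD}. Together with known results, the two theorems give the classification stated in the abstract (Corollary~\ref{cor:all}).

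The hardness proof is elementary, and most of the work goes into the matching bound. That bound is related to independent transversals. A graph of maximum degree $\Delta$ whose vertices are partitioned into parts of size $2\Delta$ has an independent set meeting every part \cite{Haxell}, and size $2\Delta-1$ does not suffice \cite{SzaboTardos}. Taking $\Delta=d-1$ in the latter result shows that, for $d\ge5$, Theorem~\ref{thm:sat} is false without planarity. Our proof combines Euler's formula with the topological version of Hall's theorem \cite{AharoniHaxell,Meshulam}. Pilz \cite[Theorem 16]{Pilz} proved a related statement, namely that planar formulae with at least four variables per clause are satisfiable. We apply the topological theorem to the acyclic vertex sets of a digraph, as was done in another context by Aharoni, Berger and Kfir \cite{ABK}.

\section{Bounded planar variants with prescribed clause sizes}

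We study the following problem for fixed integers $r\ge s\ge2$ and $d\ge1$. Assuming $r\ge s$ loses nothing, since all literals can be negated.

\begin{definition}[\pms{r}{s}{$d$}]\
\begin{itemize}
\item \textbf{Input:} A monotone formula with the following properties:
\begin{enumerate}
\item Its incidence graph is planar.
\item Every positive clause is an $r$-clause and every negative clause is an $s$-clause.
\item Every variable appears in at most $d$ clauses.
\end{enumerate}
\item \textbf{Question:} Does the formula have a satisfying truth assignment?
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:hard}
If $d\ge3$ and $3\le r\le d+1$, then \pms{r}{2}{$d$} is $\NP$-complete.
\end{theorem}

\begin{proof}
Membership in $\NP$ is clear. By Dahlhaus et al.\ \cite{Dahlhaus}, planar \textsc{Sat} is $\NP$-hard if each clause has two or three literals and each variable appears in exactly three clauses. Take such an instance.

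We first replace each variable $x$ by a ring of implications, a standard device that is also used in \cite{Dahlhaus,DDD,Pilz}. Introduce variables $x_i,a_i$ and clauses $\{x_i,a_i\}$ and $\{\bar a_i,\bar x_{i+1}\}$ for $i\in\mathbb Z_3$. These clauses hold if and only if all $x_i$ have the same value and all $a_i$ have the opposite value. In the $i$-th clause around $x$ in a plane drawing, replace the literal $x$ by $x_i$, or the literal $\bar x$ by $a_i$. The result is planar, monotone and equisatisfiable. Each variable appears at most three times, negative clauses are 2-clauses, and positive clauses have two or three literals.

To lengthen the positive clauses, we construct a gadget $F(u)$ that forces a variable $u$ to be false. For a set $T$ of variables let $q=r-|T|$, and let $R(u,T)$ consist of the clauses
\[
\{\bar u,\bar u^1\},\ \ldots,\ \{\bar u,\bar u^q\}\qquad\text{and}\qquad c(u)=\{u^1,\ldots,u^q\}\cup T,
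\]
where $u^1,\ldots,u^q$ are new variables. If these clauses hold and $u$ is true, then all $u^i$ are false and some variable of $T$ is true. With new variables $v,v',w,w'$ define
\begin{align*}
F(u)&=R(u,\{v\})\cup R(v,\{u^1\})&&\text{if } r=3,\\
F(u)&=R(u,\{v,w\})\cup G(v,u^1)\cup G(w,u^2)&&\text{if } r\ge4,
\end{align*}
where $G(v,y)=R(v,\{y,v'\})\cup R(v',\{v^1,v^2\})$, and $G(w,y)$ is defined in the same way. In both cases $q=\max\{2,r-2\}\le d-1$.

Suppose that $F(u)$ holds and $u$ is true. For $r=3$, the variable $v$ is true, and hence $u^1$ is true, a contradiction. For $r\ge4$, we may assume by symmetry that $v$ is true. Since $u^1$ is false, $v'$ is true. Then $v^1$ or $v^2$ is true, which contradicts the truth of $v$. So $F(u)$ forces $u$ to be false. It is satisfied by making exactly the variables with a numerical superscript true. These variables appear at most three times, $u$ appears $q$ times, and the others appear $q+1$ times.

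For planarity, note that $R(u,T)$ consists of $q$ parallel paths from $u$ to $c(u)$ and the edges from $c(u)$ to $T$. To draw $G(v,y)$, put $c(v')$ into a bounded face between the paths through $v^1$ and $v^2$, and join it to $v^1$ and $v^2$. Put $v'$ and its paths into the face bounded by $c(v),v^1,c(v'),v^2$. Then $v$ and $y$ can both lie on the outer face. Hence $G(v,u^1)$, together with the edge from $c(u)$ to $v$, can be drawn alongside the edge from $c(u)$ to $u^1$. The same applies to $G(w,u^2)$, and to $R(v,\{u^1\})$ if $r=3$.

Finally, fill up each positive clause to size $r$ with new variables $u$, each with its own copy of $F(u)$. The gadgets are attached at cut vertices, so the formula stays planar. It is an equisatisfiable instance of \pms{r}{2}{$d$}.
\end{proof}

For $d=3$, every variable of the constructed formula appears two or three times. If $x$ appears twice, take new variables $y,a,b,c,e$ and add the negative 2-clauses on the pairs $xy$, $ya$, $yb$, $ac$, $ae$, $bc$, $be$, $ce$. This preserves planarity, each new variable appears three times, and the new clauses hold when the new variables are false. We obtain the following.

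\begin{corollary}\label{cor:E3}
\pms{3}{2}{E$3$} and \pms{4}{2}{E$3$} are $\NP$-complete.
\end{corollary}

Next we show that the bound $r\le d+1$ is best possible for every $d\ge3$.

\begin{theorem}\label{thm:sat}
Let $d\ge3$. A planar monotone formula is satisfiable if every variable appears at most $d$ times, every negative clause has at least two variables, and every positive clause has at least $d+2$ variables.
\end{theorem}

The proof needs some preparation and four lemmas. Fix such a formula and a plane drawing of its incidence graph. By deleting literals we may assume that all negative clauses are 2-clauses. We view them as the edges of a simple planar graph $H$ on the variables, and we call the positive clauses \emph{blocks}. We need an independent set of $H$ that meets every block.

Suppose that $uv$ is an edge of $H$, that $u$ lies in only one block, and that this block contains $v$. Then we delete $uv$. This is harmless, since $u$ can be dropped from a solution that contains both $u$ and $v$. After all such deletions,
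\begin{equation}\label{eq:two}
\text{adjacent variables with a common block lie in at least two blocks each.}
\end{equation}

\paragraph{The complex.}
A \emph{copy} of a variable $z$ is a pair $(z,B)$, where $B$ is a block containing $z$. Form a digraph on the copies, with an arc from $(z,B)$ to $(u,B')$ whenever $zu\in E(H)$ and $u\notin B$.

It suffices to find an acyclic set of copies that contains one copy $(z,B)$ for each block $B$. Indeed, order such a set so that all arcs point forward. Go through it in this order, and select the variable of each copy unless one of its neighbors in $H$ has already been selected. The selected set is independent. If $(z,B)$ is rejected because of an earlier variable $u$, then $u\in B$, since no arc points backward. So every block is met.

For a finite simplicial complex $K$, let $\eta(K)$ be the least $j\ge0$ with $\tilde H_{j-1}(K;\mathbb R)\ne0$, and let $\eta(K)=\infty$ if there is no such $j$. A cone has $\eta=\infty$. For every vertex $x$, the Mayer--Vietoris sequence gives
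\begin{equation}\label{eq:MV}
\eta(K)\ge\min\{\eta(K-x),\ \eta(\operatorname{lk}_K x)+1\}.
\end{equation}
We use the topological Hall theorem \cite{AharoniHaxell,Meshulam} in the form of \cite[Proposition 5.1]{ABM}: \emph{if the vertices of $K$ are partitioned into classes, and the union of any $k\ge1$ classes induces a subcomplex with $\eta\ge k$, then some face of $K$ has exactly one vertex in each class.}

For a set $S$ of copies, let $K(S)$ be the complex of its acyclic subsets, and write $\eta(S)=\eta(K(S))$. From now on fix a nonempty set $I$ of blocks. Let $V$ be the union of these blocks, and let $S_I$ be the set of copies $(z,B)$ with $B\in I$. By the above, Theorem~\ref{thm:sat} follows once we show
\begin{equation}\label{eq:goal}
\eta(S_I)\ge|I|.
\end{equation}
In what follows, all variables, copies and edges are those of $V$, $S_I$ and $H[V]$.

\paragraph{Branching.}
For $d\ge4$, an edge is \emph{short} if its ends are consecutive in the cyclic order of the variables around some block of $I$, and \emph{long} otherwise. For $d=3$ we call all edges long. For a variable $u$ let
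\[
D(u)=\{(z,B): zu\text{ is a long edge, or } zu\text{ is a short edge and }u\notin B\},
\]
and let $D(C)=\bigcup_{u\in C}D(u)$. The set $D(u)$ contains all in-neighbors of all copies of $u$. A variable is \emph{present} in $S\subseteq S_I$ if it has a copy in $S$, and \emph{absent} otherwise. We write $S-u$ for $S$ without the copies of $u$, and $\deg_S(u)$ for the number of present neighbors of $u$.

The first lemma follows the pattern of Meshulam's bounds on $\eta$ in terms of domination \cite{Meshulam}.

\begin{lemma}\label{lem:branch}
Let $u$ be present in $S\subseteq S_I$. Then
\begin{itemize}
\item[(a)] $\eta(S)\ge\min\{\eta(S-u),\ \min_C(|C|+\eta(S'))\}$, where $S'=(S-u)\setminus D(C)$;
\item[(b)] $\eta(S)\ge\min_C(|C|-1+\eta(S'))$, where $S'=S\setminus D(C)$.
\end{itemize}
In both parts, $C$ ranges over the sets of variables that contain $u$, induce a connected subgraph of $H$, and whose members are all present in $S$ and absent from $S'$. An empty minimum is $\infty$.
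\end{lemma}

\begin{proof}
Let $Z\subseteq S$. Call an acyclic set $U\subseteq S$ \emph{admissible} if it can be ordered so that each element lies in $Z$ or in $D(c)$, where $c$ is the variable of an earlier element. Let $C_U$ be the set of variables of $U$, and let $S_U=S\setminus(Z\cup D(C_U))$. Let $\mu$ be the minimum of $|U|+\eta(S_U)$ over all admissible $U$.

For admissible $U$ and $S_U\subseteq Y\subseteq S\setminus U$, consider the complex
\[
K(U,Y)=\{W\subseteq Y: U\cup W\text{ is acyclic}\}.
\]
We show $\eta(K(U,Y))\ge\mu-|U|$ by induction on $|Y|$. If $Y=S_U$, then no arc leads from $Y$ to $U$. So $K(U,Y)=K(S_U)$, and the bound holds. Otherwise pick $x\in Y\setminus S_U$. If $U\cup\{x\}$ contains a cycle, then $K(U,Y)=K(U,Y\setminus\{x\})$. If not, then $U\cup\{x\}$ is admissible and the link of $x$ is $K(U\cup\{x\},Y\setminus\{x\})$, so \eqref{eq:MV} completes the induction. Taking $U=\emptyset$ and $Y=S$ gives $\eta(S)\ge\mu$.

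For (a), let $Z$ consist of the copies of $u$ in $S$. The set $U=\emptyset$ gives the term $\eta(S-u)$, and for other $U$ we put $C=C_U$. For (b), let $Z=S\cap D(u)$ and $C=C_U\cup\{u\}$. In both cases $C$ is connected and $S_U=S'$. Moreover, $|U|\ge|C|$ in (a) and $|U|\ge|C|-1$ in (b). If a variable of $C$ has a copy in $S'$, then this copy has no in-neighbor in $S'$. Then $K(S')$ is a cone, and the term can be omitted.
\end{proof}

This is enough for $d=3$. For the next three lemmas we assume $d\ge4$.

\paragraph{Counting triangles.}
For each $B\in I$, draw a cycle through the variables of $B$ in their cyclic order, close to the edges that join them to $B$. Draw the long edges as in the given drawing, and erase everything else. We obtain a plane multigraph on $V$ in which each $B\in I$ corresponds to a face of length $|B|$.

Add edges between components until this multigraph is connected. Then split off triangles from the faces not corresponding to blocks until these faces have length at most three. No loop is needed: if $v_1,v_2,v_3,v_4$ are consecutive on a face and $v_1=v_3$, then a closed curve through the face and $v_1$ separates $v_2$ from $v_4$. Edges added in these steps are not regarded as long.

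By a \emph{triangle} we now mean a face of length three of the resulting multigraph. A long edge was not parallel to any edge before the splitting, and splitting creates no face of length two. Hence every face incident with a long edge is a triangle.

For a set $F$ of long edges, let $V(F)$ be the set of their ends. Let $t_j(F)$ be the number of triangles with exactly $j$ sides in $F$, and let $t(F)=t_1(F)+t_2(F)+t_3(F)$. A \emph{fan} of $F$ at $v$ is a maximal nonempty run of edges of $F$ that are consecutive around $v$.

\begin{lemma}\label{lem:euler}
Every set $F$ of long edges has exactly $t_1(F)+t_2(F)$ fans in total. In particular, $t(F)\ge|V(F)|$. Moreover, $2|V|-t(F)\ge d|I|$.
\end{lemma}

\begin{proof}
Every variable lies on the cycle of a block, so it has an incident edge outside $F$. Thus each fan has two ends. These ends are exactly the corners of triangles at which one side is in $F$ and the other is not. A triangle with one or two sides in $F$ has two such corners, and the other triangles have none. This gives the number of fans, and every variable of $V(F)$ has at least one fan.

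By Euler's formula, the numbers $\ell-2$, where $\ell$ ranges over the face lengths, sum to $2|V|-4$. Each block of $I$ contributes at least $d$, each triangle contributes $1$, and no face contributes a negative amount.
\end{proof}

\paragraph{States.}
Let $\sh(u)$ and $\lo(u)$ be the numbers of short and long edges at $u$. If $u$ lies in $p$ blocks of the formula, then $p\ge1$, $\sh(u)\le2p$ and $\sh(u)+\lo(u)\le d-p$. Using \eqref{eq:two} as well, we get
\begin{gather}
\deg_S(u)\le d-1,\qquad\text{and}\qquad \deg_S(u)\le d-2\ \text{ if }\sh(u)>0,\label{eq:deg}\\
3\sh(u)+2\lo(u)\le 2d.\label{eq:third}
\end{gather}
A present variable is \emph{whole} in $S$ if all its copies lie in $S$, and \emph{damaged} otherwise. Let $\val_S(z)$ be $2$, $1$ or $0$ according as $z$ is whole, damaged or absent, and let $\val(S)=\sum_z\val_S(z)$. Let $F_S$ be the set of long edges with both ends present. Write $n_C(z)$ for the number of neighbors of $z$ in $C$. Removing $D(C)$ has the following effect.
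\begin{itemize}
\item[($*$)] A variable with a long edge to $C$ becomes absent. For every other variable $z$, the value $\val(z)$ drops by at most $n_C(z)$.
\end{itemize}
Indeed, if $z$ is whole and its only edge to $C$ is a short edge $zc$, then $z$ keeps its copy in a block that contains $c$.

We call $S$ a \emph{state} if every damaged variable has a short edge to an absent variable. The set $S_I$ is a state. If $S$ is a state, then so are $S-u$ and all sets $S'$ in Lemma~\ref{lem:branch}, because a newly damaged variable has a short edge to $C$ and the variables of $C$ are absent from $S'$.

We first treat states in which the long edges essentially form paths and cycles.

\begin{lemma}\label{lem:sparse}
Let $S$ be a state, and let $X$ be a set of variables such that the graph $(V,F_S)-X$ has maximum degree at most two. Define weights
\[
y_S(z)=\begin{cases}0&\text{if }z\in X,\\ \val_S(z)-1&\text{if }z\in V(F_S)\setminus X,\\ \val_S(z)&\text{otherwise,}\end{cases}
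\]
and let $y(S)=\sum_z y_S(z)$. Then $d\,\eta(S)\ge y(S)$.
\end{lemma}

\begin{proof}
We fix $X$ and use induction on $|S|$. The case $S=\emptyset$ is trivial, and the hypothesis on $X$ passes to all states contained in $S$. Note that deleting a variable never lowers the weight of another one.

Apply Lemma~\ref{lem:branch} to a state $T\subseteq S$ and a variable $u$, and let $T'$ be the set obtained from $C$. Then
\begin{equation}\label{eq:loss}
y_T(z)-y_{T'}(z)\le n_C(z)
\end{equation}
for every variable $z$ present in $T$, except possibly for $z=u$ in part (a). Indeed, a variable with a long edge to $C$ has weight at most $1$, and for the others \eqref{eq:loss} follows from ($*$). The right-hand sides sum to $\sum_{c\in C}\deg_T(c)$. So in part (a) we have
\[
y(T)-y(T')\le y_T(u)+\deg_T(u)+d(|C|-1).
\]
The induction hypothesis applies to $T'$ and yields
\begin{equation}\label{eq:del}
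d\,\eta(T)\ge\min\{d\,\eta(T-u),\ y(T)+\sigma_T(u)\},\qquad \sigma_T(u):=d-y_T(u)-\deg_T(u).
\end{equation}
Here $\sigma_T(u)\ge0$ by \eqref{eq:deg}, since a variable of weight $2$ has only short edges to present variables.

If $y(S-u)\ge y(S)$ for some present $u$, then \eqref{eq:del} and induction finish the proof. So assume that there is no such $u$. Then no present variable has weight $0$. Thus no variable of $X$ is present, and all variables of $V(F_S)$ are whole. Also, no variable $z$ has exactly one edge $zu$ in $F_S$, since deleting $u$ would lose weight $1$ at $u$ and gain weight $1$ at $z$. Hence $F_S$ is a union of disjoint cycles, possibly empty.

Let $T$ arise from $S$ by deleting zero or more variables, and let $v\notin V(F_T)$ be whole in $T$. We claim that
\begin{equation}\label{eq:whole}
d\,\eta(T)\ge y(T)+\tfrac{2d}{3}-\deg_T(v).
\end{equation}
Apply Lemma~\ref{lem:branch}(b) to $v$. Since $v$ is absent from $T'$, by ($*$) the set $C$ contains two neighbors $x_1,x_2$ of $v$, joined to $v$ by short edges. If $x_i\notin V(F_T)$, then $\deg_T(x_i)\le 2d/3$ by \eqref{eq:third}. If $x_i\in V(F_T)$, then $x_i$ has at most two edges in $F_T$, so \eqref{eq:third} gives $\deg_T(x_i)\le 2d/3+1$. In this case $x_i$ is whole and has weight $1$. It is absent from $T'$, so by ($*$) the variable $v$ is not its only neighbor in $C$. Thus \eqref{eq:loss} has a slack of at least $1$ at $x_i$. Summing \eqref{eq:loss}, we obtain in all cases
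\[
y(T)-y(T')\le\deg_T(v)+2\cdot\tfrac{2d}{3}+d(|C|-3)=d(|C|-1)+\deg_T(v)-\tfrac{2d}{3}.
\]
Now \eqref{eq:whole} follows from the induction hypothesis for $T'$. We distinguish three cases.

\medskip\noindent\emph{Case 1: $F_S\ne\emptyset$.} Choose $v$ on a cycle of $F_S$, with neighbors $w,w'$ on that cycle. Let $S_1=S-w$ and $S_2=S_1-w'$. Then $y(S_2)\ge y(S_1)\ge y(S)-1$, since the second deletion raises the weight of $v$. In $S_1$, the variable $w'$ has weight $1$. It has a short edge or degree at most $2$, so its degree is at most $d-2$. Therefore $\sigma_{S_1}(w')\ge1$, and two applications of \eqref{eq:del} give
\[
d\,\eta(S)\ge\min\{d\,\eta(S_2),\ y(S)\}.
\]
Since $\lo(v)\ge2$, inequality \eqref{eq:third} gives $\deg_{S_2}(v)\le\sh(v)\le(2d-4)/3$. By \eqref{eq:whole}, we conclude that $d\,\eta(S_2)\ge y(S_2)+4/3>y(S)$.

\medskip\noindent\emph{Case 2: $F_S=\emptyset$ and some variable $v$ is whole.} Then $\deg_S(v)\le2d/3$ by \eqref{eq:third}, and \eqref{eq:whole} with $T=S$ gives the result.

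\medskip\noindent\emph{Case 3: $F_S=\emptyset$ and all present variables are damaged.} Each present variable has weight $1$. Since $S$ is a state, \eqref{eq:third} shows that the planar graph induced by the present variables has maximum degree at most $\Delta=\lfloor2d/3\rfloor-1$. Let $v$ have minimum degree $\delta\le\min\{5,\Delta\}$, and let $w_1,\ldots,w_\delta$ be its present neighbors. Put $T_0=S$ and $T_j=T_{j-1}-w_j$. We can arrange that
\begin{equation}\label{eq:order}
j+\deg_{T_{j-1}}(w_j)\le d\qquad(1\le j\le\delta).
\end{equation}
Indeed, $2\Delta\le d$ for $d\le8$, and $5+\Delta\le d$ for $d\ge10$. So $\delta+\Delta\le d$ unless $d=9$ and $\delta=\Delta=5$. In this last case the graph contains a $3$-cycle, since triangle-free planar graphs have a vertex of degree at most three. We then choose $v,w_4,w_5$ to form this cycle, and \eqref{eq:order} holds again.

Since $y(T_{j-1})=y(S)-(j-1)$, inequalities \eqref{eq:del} and \eqref{eq:order} give $d\,\eta(T_{j-1})\ge\min\{d\,\eta(T_j),y(S)\}$ for every $j$. Finally, $v$ is present in $T_\delta$ and has no present neighbor. So $K(T_\delta)$ is a cone, and $d\,\eta(S)\ge y(S)$.
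\end{proof}

The last lemma reduces an arbitrary state to one of this kind.

\begin{lemma}\label{lem:main}
Every state $S$ satisfies $d\,\eta(S)\ge\Phi(S)$, where $\Phi(S)=\val(S)-t(F_S)$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. Let $u$ be present, and let $C$ and $S'$ be as in Lemma~\ref{lem:branch}(a). Let $F'$ consist of the edges of $F_S$ with an end in $C$. All variables of $V(F')$ are absent from $S'$. So a triangle with a side in $F'$ has two absent corners, and hence no side in $F_{S'}$. By Lemma~\ref{lem:euler},
\[
t(F_S)-t(F_{S'})\ge t(F')\ge|V(F')|.
\]
The variables of $V(F')\cup C$ lose a value of at most $2$ each. By ($*$), the others lose at most $\sum_{c\in C}\sh(c)$ in total. Moreover, $|V(F')|\le\sum_{c\in C\cap V(F')}(1+\lo(c))$. Therefore
\begin{align*}
\Phi(S)-\Phi(S')&\le|V(F')|+2\,|C\setminus V(F')|+\sum_{c\in C}\sh(c)\\
&\le\sum_{c\in C\cap V(F')}\bigl(1+\lo(c)+\sh(c)\bigr)+\sum_{c\in C\setminus V(F')}\bigl(2+\sh(c)\bigr)\le d|C|,
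\end{align*}
where the last step uses \eqref{eq:deg} for $S_I$. By induction and Lemma~\ref{lem:branch}(a),
\[
d\,\eta(S)\ge\min\{\Phi(S-u),\ \Phi(S)\}.
\]

Write $F=F_S$ and $t_j=t_j(F)$. Say that $u$ \emph{owns} a triangle if the triangle has a side in $F$ and all its sides in $F$ are incident with $u$. If some $u$ owns two triangles, then $\Phi(S-u)\ge\Phi(S)$, and we are done. So assume that every variable owns at most one triangle. A triangle with one side in $F$ has two owners, and a triangle with two sides in $F$ has one. Counting owners, and counting fans by Lemma~\ref{lem:euler}, we get
\[
2t_1+t_2\le|V(F)|\le t_1+t_2 .
\]
Hence $t_1=0$, every variable of $V(F)$ has exactly one fan, and $t(F)=|V(F)|+t_3$.

Call a triangle \emph{full} if all its sides are in $F$. A variable with $\ell$ edges in $F$ has $\ell-1$ triangles between consecutive edges of its fan. Each of them is full or owned by this variable, so at least $\ell-2$ are full. Choose a maximal matching between the full triangles and the variables at their corners, and let $X$ be the set of matched variables. Then $X\subseteq V(F)$ and $|X|\le t_3$. If $v\notin X$, then by maximality all full triangles at $v$ are matched, and they are matched to distinct neighbors of $v$ in $(V,F)$. So $(V,F)-X$ has maximum degree at most two. Lemma~\ref{lem:sparse} now gives
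\[
d\,\eta(S)\ge y(S)\ge\val(S)-|V(F)|-|X|\ge\val(S)-t(F).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
We verify \eqref{eq:goal}. For $d\ge4$, Lemmas~\ref{lem:main} and~\ref{lem:euler} give
\[
d\,\eta(S_I)\ge2|V|-t(F_{S_I})\ge d|I|.
\]

For $d=3$ we have $|S_I|\ge5|I|$, so it suffices to show $5\eta(S)\ge|S|$ for all $S\subseteq S_I$. We use induction on $|S|$. The graph $H[V]$ has maximum degree at most two. A variable of degree two has one copy, and a variable of degree one has at most two. For $S\ne\emptyset$, apply Lemma~\ref{lem:branch}(b) to a present variable $u$ that minimizes $\deg_S(u)$. Every set $C$ in that lemma has $|C|\ge2$, since $u$ must be absent from $S'$. In particular, $\eta(S)=\infty$ if $\deg_S(u)=0$.

If $\deg_S(u)=1$, the removed variables form a path that starts at $u$ and has at most $|C|+1$ vertices. Only its two ends can have two copies. If $\deg_S(u)=2$, then $C$ lies on a cycle, and at most $|C|+2$ variables with one copy each are removed. In both cases
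\[
|S|-|S'|\le|C|+3\le5(|C|-1),
\]
and the induction hypothesis completes the proof.
\end{proof}

Two known results cover the remaining parameters. If $s\ge3$, then every instance is satisfiable by the theorem of Pilz \cite[Theorem 12]{Pilz} quoted in the introduction. If $d\le2$, then Hall's theorem assigns to each clause a variable of its own, so every instance is satisfiable, as in Tovey \cite{Tovey}. This gives the complete classification.

\begin{corollary}\label{cor:all}
Let $r\ge s\ge2$ and $d\ge1$. The problem \pms{r}{s}{$d$}
\begin{enumerate}
\item is $\NP$-complete if $s=2$, $d\ge3$ and $3\le r\le d+1$;
\item is a special case of \textsc{2-Sat}, and hence solvable in polynomial time, if $r=s=2$;
\item has only satisfiable instances in all other cases.
\end{enumerate}
\end{corollary}

\section{Conclusion}

We have determined the complexity of planar monotone satisfiability for every choice of one size (at least two) for the positive clauses, one size (at least two) for the negative clauses, and a bound $d$ on the variable appearances. For negative 2-clauses and $d\ge3$, the problem passes from $\NP$-complete to trivial exactly when the size of the positive clauses grows from $d+1$ to $d+2$. The variants in Corollary~\ref{cor:E3} have an incidence graph of maximum degree three and four, respectively, and only one type of clause of each sign. A reduction that starts from them therefore needs only two types of clause gadget.

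Two questions remain. First, the proof of Theorem~\ref{thm:sat} is topological and gives no efficient algorithm. Can a satisfying assignment be found in polynomial time? Second, our gadget uses variables with one negated appearance as well as variables with several, and we have not classified the variants with separate bounds for the two signs. In particular, is \pms{3}{2}{E$3$} still $\NP$-hard if every variable appears negated exactly once?

\end{document}
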